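# Proving the Universality of Subequivariant Networks with One Planar Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that act on the inner products of their input vectors are a common way to build symmetry into learned simulators. The main theorem of Han et al. [1] says that such a network, with gravity appended to its inputs, is universal for the rotations and reflections that preserve gravity. Existing proofs meet one of two obstacles: 1) representing the target exactly takes three lemmas and can produce unbounded coefficients, which a further theorem must repair; 2) approximating it by polynomials avoids this, but calls on Weyl's first fundamental theorem. We give a half-page proof that meets neither. It treats horizontal vectors as complex numbers and converts their products into inner products by a one-line identity. It assumes only the Weierstrass theorem and the universality of ordinary MLPs.

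## 1 Introduction

A simulator of falling and colliding objects should be indifferent to compass direction, yet able to tell up from down. Han et al. [1] call this symmetry *subequivariance*. Their model outputs linear combinations of the input vectors and gravity, with coefficients computed from inner products by a multi-layer perceptron (MLP). Their Theorem 1 asserts that this form loses no expressive power.

Their proof first writes the target exactly in this form and then approximates the coefficients by an MLP. However, the exact coefficients can blow up where the input vectors become linearly dependent, even for a continuous target (§3.3). The theorem is nevertheless true. It can be recovered by adding a recent approximation result [2], or by turning to classical invariant theory [3, 4, 5].

In this work, we use the fact that gravity leaves only a planar symmetry. For complex numbers, with $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, one has

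$$a\bar b c=\langle a,b\rangle\,c+\langle b,c\rangle\,a-\langle a,c\rangle\,b. \tag{1}$$

The right side is a combination of vectors weighted by inner products, which is what the model computes. The proof then has three steps. **1.** We approximate the target by an arbitrary polynomial. **2.** We average away the terms that violate the symmetry, and Eq. (1) puts the remaining ones in the form of the model. **3.** We replace the resulting polynomial coefficients by an MLP. None of the lemmas of [1] is used or reproved in this argument, and the rank of the input plays no role.

## 2 Related Work

**Exact representation by scalars.** Villar et al. [4, Lemmas 1 and 3, Proposition 4] express any $O(d)$-equivariant function as a combination of its inputs, with coefficients depending on their inner products. Han et al. [1, Lemmas 3–5] adapt this to gravity. These representations need not have continuous coefficients. Liu and Kileel [2, Proposition 1.1(i)] show, for general polynomial features, that an exact representation of a continuous target implies uniform approximability even when the coefficients are discontinuous. Their result completes the argument of [1]. We never represent the target exactly, so we need no such repair.

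**Approximation by equivariant polynomials.** Yarotsky [3, Proposition 2.4] proves universality for any compact group, given generators of its polynomial invariants and equivariants; see also [2, Proposition 1.1(ii)]. For orthogonal groups, the generators come from Weyl's first fundamental theorem [5] and a differentiation argument attributed to Malgrange [4, 6]. This is the closest route to ours, and we take from [3] the plan of approximating, averaging, and inserting an MLP. We replace its invariant theory by Eq. (1).

**Complex coordinates for planar symmetry.** Sorting monomials in $z,\bar z$ by their behavior under rotation is a textbook technique [7]. Complex coordinates appear in universality proofs for planar rotations by Yarotsky [3, §4], whose word *charge* we borrow, and by Bökman et al. [8]. The networks of [8] read the complex products $z_j\bar z_k$ and output complex coefficients, whereas the model of [1] has only real inner products and real coefficients. Eq. (1) bridges this difference. The identity is classical, being the planar case of the expansion of $\frac12(abc+cba)$ in a Clifford algebra, and our Lemma 1 is a special case of classical invariant theory. Our contribution is the short, self-contained proof of the theorem that they provide.

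## 3 Universality of Subequivariant Functions

### 3.1 Background

**Subequivariance.** Fix the gravity vector $\vec g\in\mathbb R^3\setminus\{0\}$ and let $O_{\vec g}(3)=\{O\in O(3):O\vec g=\vec g\}$. An input consists of vectors $Z=[Z_1,\dots,Z_m]\in\mathbb R^{3\times m}$ and scalars $h\in\mathbb R^n$. Matrices carry the Frobenius norm.

**Definition 1.** A map $f:\mathbb R^{3\times m}\times\mathbb R^n\to\mathbb R^{3\times m'}$ is *$O_{\vec g}(3)$-equivariant* if $f(OZ,h)=Of(Z,h)$ for all inputs and all $O\in O_{\vec g}(3)$.

The model of [1] is

$$f_{\vec g}(Z,h)=X\,\sigma(q),\qquad X=[Z,\vec g],\qquad q=(X^\top X,h), \tag{2}$$

where $\sigma$ is an MLP with values in $\mathbb R^{(m+1)\times m'}$. Its activation is any fixed continuous non-polynomial function, such as ReLU or SiLU.

**Approximation.** We use two standard facts, neither of which involves symmetry. On any compact set, a continuous map between Euclidean spaces is a uniform limit of

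- **(W)** polynomial maps (Weierstrass);
- **(U)** MLPs with one hidden layer [9, Theorem 3.1].

### 3.2 The Universality Theorem

**Theorem 1** (Han et al. [1])**.** *The function $f_{\vec g}$ of Eq. (2) is $O_{\vec g}(3)$-equivariant. For every continuous $O_{\vec g}(3)$-equivariant $\hat f$, every compact set $K$ of inputs and every $\epsilon>0$, some MLP $\sigma$ gives $\|\hat f-f_{\vec g}\|<\epsilon$ throughout $K$.*

The complete proof is in Appendix A.1. The sizes $m,m',n$ are arbitrary, and $K$ may contain inputs of every rank.

The statement in [1] leaves the norm and the regularity of $\hat f$ implicit. Continuity and compactness are the hypotheses of the MLP theorem invoked there, and uniform approximation requires both. A map that is a uniform limit of continuous maps on every compact set is continuous. With a Lipschitz activation, $f_{\vec g}$ grows at most cubically, so it cannot approximate $e^{\|Z\|^2}\vec g$ on the whole space. For discontinuous targets, the same proof gives approximation in $L^p$ (Appendix B).

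### 3.3 Comparison with Existing Proofs

**Why exact coefficients are not enough.** Take $m=m'=1$, let $z$ be the horizontal part of $Z_1$, and put $\hat f=z/\sqrt{\|z\|}$, with value $0$ at $z=0$. This map is continuous and equivariant. For $z\ne0$, the vectors $Z_1$ and $\vec g$ are independent, so every exact representation gives $Z_1$ the coefficient $\|z\|^{-1/2}$. That function is unbounded on the unit ball. No MLP approximates it uniformly, although the last step of the proof in [1] requires one to.

**What each proof uses.** All three routes end with (U). Their other ingredients are as follows.

| Route | Ingredients |
|---|---|
| Exact representation [1], completed by [2] | The output lies in the span of the inputs; coefficients can be chosen invariant; the Gram matrix determines the orbit; discontinuous coefficients can be traded for continuous approximate ones |
| Invariant theory [3–6] | Splitting off the vertical axis; (W) and averaging; Weyl's first fundamental theorem; passage from invariants to equivariants |
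| This work | Splitting off the vertical axis; (W) and averaging; Eq. (1) |

## 4 Discussion

**Limitations and Future Work.** Like the original, our proof gives no bound on the size of the MLP. It also depends on the complement of gravity being a plane. This is the setting of Theorem 1, but [1] remarks on an extension to other dimensions, for which Appendix B gives a separate short argument.

**Conclusion.** Approximating the target before representing it removes the difficulty at dependent inputs. Under gravity, the representation problem that remains is solved by one identity for three complex numbers.

## A Theoretical Preliminaries and Proofs

Identify the horizontal plane $\vec g^{\perp}$ isometrically with $\mathbb C$, and split each input vector as

$$Z_j=z_j+t_j\vec g,\qquad z_j\in\mathbb C,\qquad t_j=\langle Z_j,\vec g\rangle/\|\vec g\|^2.$$

A *monomial* is a product, possibly empty, of factors $z_j,\bar z_j,t_j,h_l$. Its *charge* is the number of factors $z_j$ minus the number of factors $\bar z_j$.

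Let $\mathcal A$ be the algebra of real polynomials in the entries of $q$, regarded as functions of $(Z,h)$. Let $\mathcal M=\{Xp:p\in\mathcal A^{m+1}\}$. This vector space contains each $Z_j$ and $\vec g$. Since $\langle Xp,Xp'\rangle=p^\top X^\top Xp'$, we have

$$\mathcal A\,\mathcal M\subseteq\mathcal M,\qquad \langle\mathcal M,\mathcal M\rangle\subseteq\mathcal A. \tag{3}$$

### A.1 Proof of Theorem 1

One lemma is needed.

**Lemma 1.** *Let $w$ be a monomial. If $w$ has charge $1$, then $w\in\mathcal M$. If $w$ has charge $0$, then $(\operatorname{Re}w)\,\vec g\in\mathcal M$.*

*Proof.* Eq. (1) holds because twice its right side is

$$(a\bar b+\bar ab)c+(b\bar c+\bar bc)a-(a\bar c+\bar ac)b=2a\bar bc.$$

The real factors $t_j,h_l$ lie in $\mathcal A$, so we may assume that $w$ has none.

The shortest monomials of charge $1$ are $z_j=Z_j-t_j\vec g\in\mathcal M$. Any longer one is $a\bar z_jz_k$, with $a$ a shorter monomial of charge $1$. It lies in $\mathcal M$ by induction and Eqs. (1) and (3).

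A monomial of charge $0$ is either $1$ or $a\bar z_j$, with $a$ of charge $1$. Its real part is $1$ or $\langle a,z_j\rangle$, and both lie in $\mathcal A$. ∎

*Proof of Theorem 1.* For $O\in O_{\vec g}(3)$, replacing $Z$ by $OZ$ turns $X$ into $OX$ and leaves $q$ unchanged. Hence $f_{\vec g}$ is equivariant.

**1. Approximation.** Take a closed ball $B\supseteq K$ centered at the origin. Call a polynomial map $P$ *good* if $\|\hat f-P\|\le\epsilon/2$ on $B$. By (W), a good $P$ exists. For $O\in O_{\vec g}(3)$, put $P^O(Z,h)=O^{-1}P(OZ,h)$. Since $\hat f$ is equivariant, the error of $P^O$ at $(Z,h)$ equals that of $P$ at $(OZ,h)$. So if $P$ is good, then so is each $P^O$, and so is any average of them.

**2. Averaging.** The real and imaginary parts of $z_j$ are linear in $z_j,\bar z_j$. Each column of $P$ is therefore a finite sum of horizontal terms $\gamma w$ and vertical terms $\operatorname{Re}(\gamma w)\,\vec g$, with $\gamma\in\mathbb C$ and $w$ a monomial. If $w$ has charge $k$, passing from $P$ to $P^O$ changes these terms as follows.

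| $O$ on the horizontal plane | $\gamma w$ becomes | $\operatorname{Re}(\gamma w)\,\vec g$ becomes |
|---|---|---|
| rotation $z\mapsto e^{i\theta}z$ | $e^{i(k-1)\theta}\gamma w$ | $\operatorname{Re}(e^{ik\theta}\gamma w)\,\vec g$ |
| reflection $z\mapsto\bar z$ | $\bar\gamma w$ | $\operatorname{Re}(\bar\gamma w)\,\vec g$ |

Averaging over $\theta\in[0,2\pi]$ leaves only horizontal terms of charge $1$ and vertical terms of charge $0$. Averaging the result with its reflection makes every $\gamma$ real. By Lemma 1, each column now lies in $\mathcal M$. We have thus found a good map of the form $X\,p(q)$, with $p$ a real matrix-valued polynomial.

**3. Inserting the MLP.** Let $C=\max_B\|X\|>0$. By (U), some MLP $\sigma$ satisfies $\|p-\sigma\|<\epsilon/(2C)$ on the compact set $q(B)$. Then, on $B$,

$$\|\hat f-f_{\vec g}\|\le\|\hat f-Xp(q)\|+\|X\|\,\|p(q)-\sigma(q)\|<\epsilon.\qquad∎$$

## B More Insights on Universality

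The two extensions below are not needed for Theorem 1.

**Proposition 1** (Discontinuous targets)**.** *Let $\mu$ be a finite, compactly supported Borel measure on the inputs, and let $1\le p<\infty$. Every Borel $O_{\vec g}(3)$-equivariant $\hat f\in L^p(\mu)$ is an $L^p(\mu)$-limit of functions of the form (2).*

*Proof.* The functions $\|\hat f\|$ and $\|\hat f-f_{\vec g}\|$ are invariant, so we may replace $\mu$ by its average over $O_{\vec g}(3)$. Then $P\mapsto P^O$ is an isometry of $L^p(\mu)$ fixing $\hat f$. Continuous maps are dense in $L^p(\mu)$, and hence so are polynomials by (W). Steps 1 and 2 therefore hold in this norm. Step 3 approximates the resulting map uniformly on a ball containing the support of $\mu$, and hence in $L^p(\mu)$. ∎

For general dimensions, we combine the reflection argument of [4, Lemma 3] and the classical fact that Gram matrices determine orbits with Tikhonov regularization.

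**Proposition 2** (Other dimensions)**.** *Theorem 1 holds in $\mathbb R^d$ with any fixed matrix $G\in\mathbb R^{d\times d'}$, including $G=0$, in place of $\vec g$. Here $X=[Z,G]$ and the group is $\{O\in O(d):OG=G\}$.*

*Proof.* Equivariance follows as before. For $\lambda>0$, the map $S_\lambda=X^\top(XX^\top+\lambda I)^{-1}\hat f$ is continuous and invariant. At a given input, take an orthonormal eigenbasis $u_i$ of $XX^\top$, with eigenvalues $\nu_i\ge0$. Then

$$\|\hat f-XS_\lambda\|^2=\sum_i\Big(\frac{\lambda}{\lambda+\nu_i}\Big)^2\|u_i^\top\hat f\|^2 .$$

If $\nu_i=0$, the reflection $I-2u_iu_i^\top$ fixes $Z$ and $G$. It therefore fixes $\hat f(Z,h)$, so $u_i^\top\hat f=0$. Thus the continuous error decreases pointwise to $0$ as $\lambda\downarrow0$. By Dini's theorem, the convergence is uniform on $K$. Fix $\lambda$ with $\|\hat f-XS_\lambda\|\le\epsilon/2$ on $K$.

If two inputs share the same $q$, then $Xv\mapsto X'v$ is a well-defined isometry between their column spaces. It extends to an orthogonal map with $OZ=Z'$ and $OG=G$. Hence $S_\lambda=s\circ q$ on $K$ for some function $s$ on $q(K)$. This $s$ is continuous, because $s^{-1}(E)=q(K\cap S_\lambda^{-1}(E))$ is compact for every closed set $E$. Extend $s$ continuously by Tietze's theorem and approximate it by an MLP as in Step 3. ∎
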